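# Sum-of-Squares Hierarchies for Linear Codes: Primal Solutions up to a Linear Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchies of linear programs that exploit linearity have been proposed as a route to the rate vs. distance problem for binary linear codes. We study a stronger relaxation: the sum-of-squares hierarchy with the axiom that the code is closed under addition. It is exact at level $n$, the block length. We prove that, at every fixed relative distance $0<\delta<1/2$, its value stays exponentially above the Gilbert–Varshamov bound up to level $c(\delta)n$. At relative distance $(1-\varepsilon)/2$, with $\varepsilon$ small and fixed, its rate is at least $c\varepsilon^2\log(1/\varepsilon)$ up to level $c\varepsilon^2n$, where $c>0$ is absolute. These levels can therefore improve the first linear programming bound on the rate by at most a constant factor.

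## 1 Introduction

Let $A_{\rm Lin}(n,d)$ be the largest size of a binary linear code of length $n$ and distance $d$. The rate vs. distance problem for linear codes asks for

$$\mathcal R_{\rm Lin}(\delta)=\limsup_{n\to\infty}\frac1n\log_2A_{\rm Lin}(n,\lfloor\delta n\rfloor),\qquad 0<\delta<1/2 .$$

With $H$ the binary entropy, the Gilbert–Varshamov (GV) bound and the first linear programming (LP) bound [19] read

$$1-H(\delta)\le\mathcal R_{\rm Lin}(\delta)\le H\big(1/2-\sqrt{\delta(1-\delta)}\big).$$

For $\delta=(1-\varepsilon)/2$ and small $\varepsilon$, the two sides have orders $\varepsilon^2$ and $\varepsilon^2\log(1/\varepsilon)$.

The upper bound comes from Delsarte's LP. It was recently improved by OpenAI and by Alrabiah and Guruswami (see [3]), and Salmon [22] then found the exact exponent of that LP. The LP cannot close the gap. Its value is exponentially above the GV bound [23], and its rate has order $\varepsilon^2\log(1/\varepsilon)$ at large distance [20].

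Coregliano, Jeronimo and Jones [6] and Loyfer and Linial [17] strengthened Delsarte's LP to hierarchies that use linearity and become exact at level $n$ [7]. Loyfer and Linial [18] gave the first dual solutions, which recover the first LP bound up to level $\log n-\log\log n$, and drew attention to the regime of unbounded level. Further dual solutions appear in [8].

These works bound the hierarchies from above. We ask the opposite question: how many levels are needed before linearity could close the gap? We answer it for the sum-of-squares (SoS) hierarchy with linearity axioms, which dominates all of these LPs.

### 1.1 Our Contribution

Let $\mathrm{SoS}_{\rm Lin}(n,d,\ell)$ denote the value of the $\ell$-th level, defined in section 2.1. It is an upper bound on $A_{\rm Lin}(n,d)$.

**Theorem 1.** For every $\delta\in(0,1/2)$ there is $c=c(\delta)>0$ such that, for all large $n$ and all $1\le\ell\le cn$,
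$$\mathrm{SoS}_{\rm Lin}(n,\lfloor\delta n\rfloor,\ell)\ge2^{(1-H(\delta)+c)n}.$$

**Theorem 2.** There are absolute constants $c,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, $\delta=(1-\varepsilon)/2$, all $n\ge n_0(\varepsilon)$ and all $1\le\ell\le c\varepsilon^2n$,
$$\mathrm{SoS}_{\rm Lin}(n,\lfloor\delta n\rfloor,\ell)\ge2^{c\,\varepsilon^2\log(1/\varepsilon)\,n}.$$

Together with proposition 1, the theorems have three consequences.

1. An SoS proof that the GV bound is tight for linear codes, at any fixed $\delta$, needs degree $\Omega(n)$. Degree $O(n)$ suffices for every true upper bound.
2. For small $\varepsilon$, every level $2\le\ell\le c\varepsilon^2n$ has rate $\Theta(\varepsilon^2\log(1/\varepsilon))$. The last of these levels is a constant fraction of the dimension of a GV code.
3. Both lower bounds hold for the LP hierarchies of [6, 17, 18], with either objective function, up to half the stated level.

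We do not show that the relaxation exceeds the true $A_{\rm Lin}(n,d)$, which is unknown.

The proof has two parts. The first builds a primal solution from pseudorandom weights on a vector space. It carries the method of Barak et al. [2] for planted clique from subsets to subspaces. The choice of moments, the factorization along extreme separators and the recursion on intersection terms follow [2]. The trace estimate follows [1], and the use of local sparsity follows [15].

The second part finds such weights in Hamming space. The low-weight words of a random linear code are far from independent, and we control their dependence by a new estimate for Riesz products.

### 1.2 Outline of the Paper

Section 2 defines the hierarchy and collects standard facts. Section 3 turns pseudorandom weights into primal solutions. Section 4 treats Riesz products. Section 5 constructs the weights and deduces the theorems, and section 6 lists open questions. The proofs of the propositions are in appendix A.

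## 2 Preliminaries

The *bias* of $x\in\mathbb F_2^n$ is $\beta(x)=1-2|x|/n$. We write $\chi_y(x)=(-1)^{\langle x,y\rangle}$ and $\widehat f(y)=\mathbb E_xf(x)\chi_y(x)$. The Krawtchouk polynomials are given by $\sum_jK_j(x)z^j=\prod_i(1+z(-1)^{x_i})$.

Put $\kappa(\tau)=\big(1-H(\frac{1-\tau}2)\big)\ln2$. Then $\kappa''\ge1$, and $\kappa(\tau)\sim\tau^2/2$ near $0$. For uniform $x$ and $\tau\ge0$,
$$\Pr[|\beta(x)|\ge\tau]\le2e^{-n\kappa(\tau)}\le2e^{-n\tau^2/2}.$$

For a multiset $U$ of vectors, $\langle U\rangle$ is its span and $\operatorname{rk}U$ its rank. Its support is $\bar U$. Elements of multiplicity one are called *single*, and they form the set $U^{(1)}$.

### 2.1 Overview of the Hierarchies

Let $\mathcal B$ be a set of nonzero vectors in a binary vector space. A *level-$\ell$ solution avoiding $\mathcal B$* is a real function $f$ on subspaces of dimension at most $2\ell$ such that

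$$f(0)=1,\qquad f(S)=0\ \text{ if }S\cap\mathcal B\ne\emptyset,\qquad\big(f(A+B)\big)_{\dim A,\dim B\le\ell}\succeq0 .$$

Its *value* is $\sum_xf(\langle x\rangle)$. We define $\mathrm{SoS}_{\rm Lin}(n,d,\ell)$ as the largest value for $\mathcal B=\{x\in\mathbb F_2^n:0<|x|<d\}$. A code $C$ gives the solution $f(S)=\mathbf 1[S\le C]$, of value $|C|$.

This is the SoS relaxation in variables $z_x=\mathbf 1[x\in C]$, modulo
$$z_0=1,\qquad z_x^2=z_x,\qquad z_xz_y=z_xz_{x+y},\qquad z_x=0\quad(x\in\mathcal B).$$
A monomial depends only on the span $S$ of its indices, and $f(S)$ is its pseudo-expectation. The program strengthens Lasserre's hierarchy for general codes [16].

The $\ell$-th LP of [6] ranges over $F:\mathbb F_2^{\ell\times n}\to\mathbb R$ with $F(0)=1$, $F\ge0$ and $\widehat F\ge0$, where $F(X)=0$ if the row span of $X$ meets $\mathcal B$. The LP of [17] also requires that $F$ depend only on the row span, and that its Fourier transform in any subset of the rows be nonnegative. The two objectives considered in [18] are then $\sum_XF(X)$ and $\sum_xF(x,0,\dots,0)$.

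**Proposition 1.**

1. Let $v=\mathrm{SoS}_{\rm Lin}(n,d,2\ell)$. The $\ell$-th LP of [17] has a feasible point at which the two objectives are at least $v^\ell$ and $v$, respectively.
2. If $\ell\ge\log_2A_{\rm Lin}(n,d)$, then $\mathrm{SoS}_{\rm Lin}(n,d,\ell)=A_{\rm Lin}(n,d)$.

### 2.2 Random Linear Codes

Throughout, $\mathbb V=\mathbb F_2^k$ and $N=2^k$. The matrix $G\in\mathbb F_2^{k\times n}$ is uniformly random. We call $u^\top G$ the *word* of $u\in\mathbb V$, and put $\beta_u=\beta(u^\top G)$.

Let $\mu$ be a distribution of a column $x\in\mathbb F_2^k$, and write $\mu[u]=\mathbb E_\mu\chi_u$. We call $\mu$ *$\xi$-biased* if $|\mu[u]|\le\xi$ for all $u\neq0$. For $W\le V\le\mathbb V$, define, with Shannon entropy in nats,
$$\mathcal D_\mu(V|W)=\dim(V/W)\ln2-\operatorname{Ent}_\mu\big((\chi_v)_{v\in V}\mid(\chi_w)_{w\in W}\big).$$
This quantity is nonnegative and additive along chains of subspaces. Subadditivity and concavity of entropy give the next fact (cf. [9]).

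**Fact 1.** If $\mu$ is the law of a uniformly chosen column of $G$ conditioned on an event, then that event has probability at most $e^{-n\mathcal D_\mu(\mathbb V|0)}$.

For an integer $s\geq 1$, a set $U$ is *$s$-sparse over $V_0$* if $|U\cap W|\le s\dim(W/V_0)$ for all $W\ge V_0$. We omit $V_0$ when it is zero.

**Fact 2.** Let $U'$ be a maximal $s$-sparse subset of $U\subseteq\mathbb V\setminus\{0\}$. Then $U\setminus U'$ lies in a subspace $W_1$ with $|U'\cap W_1|=s\dim W_1$. Moreover $U'\cap W_1$ spans $W_1$, so $\operatorname{rk}U'=\operatorname{rk}U$.

Indeed, each omitted vector lies in a subspace where the sparsity inequality is tight, and a sum of tight subspaces is tight.

For $\xi<1$, let $\mathcal I_\xi$ be the event that $|\beta_u|\le\xi$ for all $u\ne0$. On this event $u\mapsto u^\top G$ is injective.

**Fact 3.** For every $W\le\mathbb V$ we can write $\mathbf 1_{\mathcal I_\xi}=\sum_ZI_Z$, summed over the sets $Z$ that are linearly independent modulo $W$. Here $|I_Z|\le1$, and $I_Z$ depends only on the words of $W+\langle Z\rangle$. It vanishes unless $|\beta_w|\le\xi$ for all $0\ne w\in W$ and $|\beta_z|>\xi$ for all $z\in Z$.

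To see this, expand $\prod_{z\notin W}(1-\mathbf 1[|\beta_z|>\xi])$. Group the subsets by their greedy basis $Z$ modulo $W$, in a fixed order. Each group consists of $Z$ together with an arbitrary subset of a fixed part of $W+\langle Z\rangle$, so it sums to a signed product of indicators.

## 3 Primal Solutions from Pseudorandom Weights

Let $(\theta_u)_{0\ne u\in\mathbb V}$ be random variables and let $\mathcal I$ be an event. Put $\mathcal B=\{u:\theta_u=-1\}$, and let $\theta_U=\prod_{u\in U}\theta_u$, with multiplicities. The parameters are an integer $s$ and a density $\pi\in(0,1]$, and we set $\Delta=\pi N$. Consider three hypotheses.

- **(H1)** $|\theta_u|\le N^{-1/s}$ for all $u\notin\mathcal B$.
- **(H2)** For every multiset $U$ of rank at most $k/s$,
$$|\mathbb E[\mathbf 1_{\mathcal I}\theta_U]|\le3^{|\bar U|}\,\pi^{\operatorname{rk}U}\Delta^{-\operatorname{rk}U^{(1)}}.$$
- **(H3)** The following event $\mathcal E$ has probability at least $3/4$: $\mathcal I$ holds, and $|\mathcal B\cap W|\le s\dim W$ whenever $\dim W\le k/s$.

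A greedy choice avoids a set of density $\pi$ with a subspace of size about $1/\pi$. The relaxation does better.

**Proposition 2.** For every $\alpha\in(0,1]$ there is $c(\alpha)>0$ such that the following holds for every $s$ and all large $k$. Assume (H1)–(H3) and $\Delta\ge N^\alpha$, and let $1\le\ell\le c(\alpha)k/s$. With probability at least $1/2$, the event $\mathcal I$ holds and there is a level-$\ell$ solution avoiding $\mathcal B$ of value at least $\Delta^{1/3}/(24\pi)$.

Up to a negligible correction and normalization, the solution is
$$f(R)=\sum_{U}t^{2\dim(R+\langle U\rangle)}\theta_U,\qquad t=\Delta^{-1/3}.\tag{1}$$
The sum is over sets $U\subseteq\mathbb V\setminus\{0\}$ with $2\dim(R+\langle U\rangle)\le M$, for a cutoff $M=O_\alpha(\ell)$. We establish positivity in two steps: (I) factor the moment matrix, and (II) bound the middle factor.

**Step (I).** A *diagram* is a tuple $\tau=(A,V,B,U)$, where $A,B\le V\le\mathbb V$ and $U$ is a multiset of nonzero vectors of $V$, called *edges*. We call $A,B$ its boundaries and $V$ its space. Its *size* is $|\tau|=\dim(V/A)+\dim(V/B)$. Let $[\tau]$ be the matrix, indexed by subspaces, with $\theta_U$ in position $(A,B)$ and zeros elsewhere.

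A *cut* is a pair $(X,Y)$ with $A\le X\le V$, $B\le Y\le V$ and $U^{(1)}\subseteq X\cup Y$. Its *value* is $\dim(V/X)+\dim(V/Y)$. The largest value is $\operatorname{cut}(\tau)$, and the cuts that attain it are *optimal*.

A diagram without repeated edges is called

- *simple* if $V=A+B+\langle U\rangle$;
- *left* if $U\cap B=\emptyset$ and $(V,B)$ is its only optimal cut;
- *middle* if both $(A,V)$ and $(V,B)$ are optimal.

With $t$ as a formal variable, define
$$\mathcal M=\sum_{\tau\text{ simple}}t^{|\tau|}[\tau],\qquad L=\sum_{\sigma\text{ left}}t^{|\sigma|}[\sigma].$$
A subscript $m$ denotes the coefficient of $t^m$. Then (1) gives
$$t^{-\dim A-\dim B}f(A+B)=\sum_{m\le M-\dim A-\dim B}t^m\mathcal M_m(A,B).\tag{2}$$

Call a matrix $\sum c_\tau[\tau]$ with non-random coefficients *$m$-tame* if it has two properties.

- Each of its diagrams has edge multiplicities at most $2m+1$ and satisfies
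$$|\tau|\le m,\qquad\operatorname{cut}(\tau)\le m/2,\qquad V=A+\langle U\rangle=B+\langle U\rangle.\tag{3}$$
- For fixed $A,V,B,\bar U$, the sum of the $|c_\tau|$ is at most $2^{O(m(1+\dim V+|\bar U|))}$, with an absolute implied constant.

**Proposition 3.** There is a matrix power series $Q$ with $\mathcal M=LQL^\top$ such that:

1. $Q_0$ is diagonal, with entries $\prod_{0\ne u\in S}(1+\theta_u)$.
2. If $S$ meets $\mathcal B$, then row $S$ and column $S$ of $Q$ vanish.
3. $Q_m$ is $m$-tame for every $m\ge1$.

**Step (II).** Tame matrices have small operator norm.

**Proposition 4.** Assume (H1)–(H3) and $\Delta\ge N^\alpha$. There is $c'=c'(\alpha)>0$ such that, if $1\le m\le M\le c'k/s$ and $\mathcal H$ is an $m$-tame matrix indexed by subspaces of dimension at most $M$, then
$$\Pr\big[\mathcal E\text{ and }\|\mathcal H\|>\Delta^{0.3m}\big]\le N^{-M}.$$

## 4 Riesz Products

We will take $\theta_u$ to depend on the word of $u$. For linearly independent $U$, the moments factor. For other $U$ they can be much too large. For example, if $U$ consists of many pairs $u_i,u_i+z$, the main contribution comes from the rare event that the word of $z$ has very low weight.

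The event $\mathcal I_\xi$ excludes this example. The next proposition shows that all such obstructions lie in one subspace of small dimension. Here $x\in\mathbb F_2^k$ is uniform, and $\mathbb E_W$ is expectation conditioned on $(\chi_w(x))_{w\in W}$.

**Proposition 5.** Let $U\subseteq\mathbb V$, $W_1\le\mathbb V$ and $\Lambda\ge1$. There is a subspace $W$ with $W_1\le W\le W_1+\langle U\rangle$ and $\dim(W/W_1)\le2|U|/\Lambda$ that has the following property. If $W'\ge W$ and the $z_u\in\mathbb C$ satisfy $|z_u|\le\rho\le1/(112\Lambda^2)$, then
$$\Big|\mathbb E_{W'}\prod_{u\in U\setminus W}(1+z_u\chi_u)\Big|\le\exp\Big(\sum_{\{u,v\}}\operatorname{Re}(z_uz_v)\chi_{u+v}+O\big(\Lambda^2\rho\dim(W'/W)+\Lambda^4\rho^{5/2}|U|\big)\Big).$$
The sum is over the pairs of distinct $u,v\in U\setminus W$ with $u+v\in W$. There are at most $\Lambda|U|$ such pairs.

What matters is that the exponent $5/2$ exceeds $2$. One consequence is a version of Chang's inequality [4, 14] for sparse sets that does not lose a factor $s$.

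**Proposition 6.** There is an absolute $c>0$ with the following property. Let $U$ be $s$-sparse over $V_0$, and let $\mu$ be $\xi$-biased with $\xi\le cs^{-8}$. If $|\mu[u]|\ge\rho>0$ for all $u\in U$, then
$$\mathcal D_\mu(V_0+\langle U\rangle\,|\,V_0)\ge0.45\rho^2|U|.$$

When the biases are not small, each linear dependency still has a definite cost. This is in the spirit of the list-decoding bound of [13].

**Proposition 7.** Let $0<\varepsilon<\xi<1$ and $\bar\kappa(\tau)=\max(0,\kappa(\varepsilon)-\kappa(\tau))$. There is $c_0=c_0(\varepsilon,\xi)>0$ such that, for every $\xi$-biased $\mu$ and every $2$-sparse $U$,
$$\mathcal D_\mu(\mathbb V|0)+\sum_{u\in U}\bar\kappa(\mu[u])\ge\kappa(\varepsilon)\operatorname{rk}U+c_0(|U|-\operatorname{rk}U).$$

## 5 Weights in Hamming Space

Write $\delta=(1-\varepsilon)/2$. Both constructions start from a symmetric function whose low-degree Fourier coefficients vanish. At the first level, this idea appears in [20] and in the small-bias distributions of [10].

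### 5.1 Large Distance

Let $\varepsilon$ be smaller than a suitable absolute constant, and let $n$ be large. Set
$$D=\lceil10^{-4}\varepsilon^2n\rceil,\qquad\pi=e^{-\varepsilon^2n/60},\qquad s=\lceil\ln(1/\varepsilon)\rceil,\qquad k=\Big\lfloor\frac D{50}\log_2\frac1\varepsilon\Big\rfloor.$$

**Proposition 8.** There is $h:\mathbb F_2^n\to[0,1+\pi]$ such that:

1. $|h(x)-1|\le\pi$ if $|\beta(x)|\le\varepsilon/2$.
2. $h(x)\le2e^{-\varepsilon^{1.95}n}$ if $|\beta(x)|\ge\varepsilon$.
3. $h=1+\sum_{j\ge D}b_jK_j$, where $|b_j|\le(26\varepsilon^{0.95})^j$.

Given $G$, choose the $\theta_u$ independently. Let $\theta_u=\pi/(1-\pi)$ with probability $(1-\pi)h(u^\top G)$, and $\theta_u=-1$ otherwise.

**Proposition 9.** These weights satisfy (H1)–(H3) with $\mathcal I=\mathcal I_\xi$ and $\xi=\varepsilon^{1/3}$. With probability $1-o(1)$, every $u\ne0$ with $|\beta_u|\ge\varepsilon$ lies in $\mathcal B$.

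Theorem 2 follows. We have $\Delta\ge N^{1/2}$ and $k/s=\Omega(\varepsilon^2n)$. So for some outcome $G$ is injective, $\mathcal B$ contains every $u\neq0$ with $|\beta_u|\geq\varepsilon$, and proposition 2 gives a solution of level $\Omega(\varepsilon^2n)$ and value at least $N^{1/3}/24$. Transfer it to the row space of $G$, and extend it by zero to all other subspaces of $\mathbb F_2^n$. The result is feasible for $\mathrm{SoS}_{\rm Lin}$ and has the same value.

### 5.2 Every Distance

Now fix any $\delta\in(0,1/2)$. In this subsection, implied constants depend only on $\delta$.

**Proposition 10.** For every small $\gamma>0$ and all large $n$ there is $b:\mathbb F_2^n\to[-1,1]$ such that:

1. $b(x)=-1$ if $|\beta(x)|>\varepsilon$, and $|b(x)|\le e^{-\Omega(\gamma n)}$ otherwise.
2. $|b(x)|\le\exp\big(O(\gamma^{3/2}n)-n\bar\kappa(\beta(x))\big)$ for all $x$.
3. $|\widehat b(y)|\le\exp\big(-n\kappa(\varepsilon)-\Omega(\gamma n)\big)$ for all $y$.

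**Proposition 11.** For every small $\gamma>0$ there is an integer $s$ such that, for all large $n$ and a suitable $k\le n$, the weights $\theta_u=b(u^\top G)$ satisfy (H1)–(H3). Here $\mathcal I=\mathcal I_\xi$ with $\xi=(1+\varepsilon)/2$, and
$$\pi=e^{-n\kappa(\varepsilon)+O(\gamma^{3/2}n)},\qquad\Delta\geq e^{\Omega(\gamma n)}.$$

Proposition 2 now gives a solution of level linear in $n$, with value at least
$$\exp\big(n\kappa(\varepsilon)+\Omega(\gamma n)-O(\gamma^{3/2}n)\big).$$
Fix $\gamma$ so that the gain exceeds the loss, and transfer the solution as before. Since $\kappa(\varepsilon)=(1-H(\delta))\ln2$, this proves theorem 1.

## 6 Discussion

Dual solutions of low level may well improve the known bounds, and our results leave room for that. They cannot reach the GV bound or remove the factor $\log(1/\varepsilon)$, even with semidefinite constraints added. In particular, this applies to the dual solutions that would come from Problem 1 of [18].

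Three questions remain open.

1. Our constants are small. Does theorem 2 hold with the leading constant of the first LP bound?
2. At large distance the hierarchy is exact at level $O(\varepsilon^2\log(1/\varepsilon)n)$, while our solutions stop at $c\varepsilon^2n$. What happens in between?
3. Does the value at level $cn$ exceed $A_{\rm Lin}(n,d)$ exponentially, whether or not the GV bound is tight?

## A Proofs

### Proof of proposition 1

(1) Let $\tilde{\mathbb E}z_S=f(S)$ for an optimal solution of level $2\ell$. Put $Z=\sum_xz_x$ and $Z_y=\sum_x\chi_y(x)z_x$. The axioms give $Z=\sum_xz_x^2$ and $Z_y^2=ZZ_y$.

For $1\le j\le2\ell$ and real $\lambda$, the polynomial $Z^{j-1}(Z-\lambda)^2$ is a sum of squares of polynomials of degree at most $j$. Hence the sequence $m_j=\tilde{\mathbb E}Z^j$ is log-convex in this range, with $m_0=1$ and $m_1=v$.

Define $F(X)=\tilde{\mathbb E}[z_{\operatorname{rowspan}X}Z^\ell]/m_\ell$. Its Fourier transform in $j$ of the rows is a positive multiple of
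$$\tilde{\mathbb E}\Big[z_SZ^\ell\prod_{i\le j}Z_{y_i}\Big]=\tilde{\mathbb E}\Big[z_S^2Z^{\ell-j}\prod_{i\le j}Z_{y_i}^2\Big]\ge0,$$
where $S$ is the span of the other rows. The remaining constraints are immediate. The objectives are $m_{2\ell}/m_\ell\ge v^\ell$ and $m_{\ell+1}/m_\ell\ge v$.

(2) Every subspace that avoids $\mathcal B$ now indexes a row. On these subspaces write $f(R)=\sum_{S\ge R}\lambda_S$, by Möbius inversion. The moment matrix becomes $\zeta\operatorname{diag}(\lambda)\zeta^\top$, where $\zeta$ is the invertible inclusion matrix. So $\lambda$ is a probability distribution, and the value is $\sum\lambda_S|S|\le A_{\rm Lin}(n,d)$. ∎

### Proof of proposition 2

We use propositions 3 and 4, which are proved next. Take $M=2\lceil250/\alpha\rceil\ell$, and choose $c(\alpha)$ so that $M\le c'k/s$.

In a left diagram the right boundary has dimension at most that of the left one. So $\mathcal M=LQL^\top$ remains true when all three matrices are restricted to subspaces of dimension at most $\ell$. There are at most $N^\ell$ such subspaces.

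A simple diagram $(C,V,C,U)$ has $\operatorname{cut}=\dim(V/C)$. Hence each entry $\mathcal M_m(R,R)$ is an $m$-tame $1\times1$ matrix. So is each entry $L_m(A,S)$, after both boundaries are replaced by $A+S$. By proposition 4 and a union bound, with probability at least $1/2$ the event $\mathcal E$ holds and
$$\|Q_m\|,\ |L_m(A,S)|,\ |\mathcal M_m(R,R)|\le\Delta^{0.3m}\qquad(1\le m\le M).$$
Fix such an outcome, and set $t=\Delta^{-1/3}$.

On the subspaces that avoid $\mathcal B$, (H1) puts the diagonal of $Q_0$ in $[1/2,2]$. The terms of order $1$ to $M$ have total norm $O(\Delta^{-1/30})$. All other rows and columns vanish. Thus the truncation $Q_{\le M}$ is positive semidefinite.

By (2), each entry $t^{-\dim A-\dim B}f(A+B)$ differs from the corresponding entry of $L_{\le M}Q_{\le M}L_{\le M}^\top$ by at most
$$2(M+1)^3N^{\ell}\Delta^{-(M-2\ell)/30}\le N^{-10\ell}.$$
Hence the least eigenvalue of $(f(A+B))$ is at least $-N^{-9\ell}$. Also, if $u\in R\cap\mathcal B$, then toggling $u$ cancels the terms of (1) in pairs, and $f(R)=0$.

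Let $f'(R)$ count the subspaces $S\ge R$ of dimension at most $\ell$ that avoid $\mathcal B$. On these subspaces its moment matrix is $\zeta\zeta^\top$. The nonzero entries of $\zeta^{-1}$ are Möbius values $\pm2^{\binom j2}$ with $j\le\ell$, so $\zeta\zeta^\top\succeq N^{-4\ell}I$. Therefore $f+N^{-5\ell}f'$ has a positive semidefinite moment matrix, and it vanishes on subspaces that meet $\mathcal B$.

Finally, the bound on $\mathcal M_m(R,R)$ gives $1/3\le t^{-2\dim R}f(R)\le3$ for $R$ of dimension at most one that avoids $\mathcal B$. Averaging the inequality in (H3) over subspaces of dimension $\lfloor k/s\rfloor$ gives $|\mathcal B|\le N/2$. After normalization, the value is at least $Nt^2/24=\Delta^{1/3}/(24\pi)$. ∎

### Proof of proposition 3

For a left diagram, comparison with the cuts $(A+\langle U\rangle,B)$ and $(A,V)$ shows that $V=A+\langle U\rangle$ and $\dim B\le\dim A$. In the same way, a middle diagram satisfies (3) with $m=|\tau|$.

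*Gluing.* Order cuts by $(X,Y)\preceq(X',Y')$ if $X\le X'$ and $Y\ge Y'$. They form a lattice, with meet $(X\cap X',Y+Y')$ and join $(X+X',Y\cap Y')$. The value is a modular function on this lattice. Hence there is a least optimal cut and a greatest one.

Let $\tau_1=(A,X,S,U_1)$ and $\tau_2=(S,Y,B,U_2)$ have no repeated edges, and suppose $X\cap Y=S$ and $U_1\cap S=\emptyset$. Put
$$\tau_1\circ\tau_2=(A,X+Y,B,U_1\cup U_2).$$
Sizes add under this operation. Every cut $(X,Y)$ of a simple diagram has $X+Y=V$, and so it splits the diagram in exactly one such way.

Let $c=(X,Y)$. The cuts $(X',Y')\preceq c$ correspond to the cuts $(X',Y'\cap X)$ of $\tau_1$. The cuts $(X',Y')\succeq c$ correspond to the cuts $(X'\cap Y,Y')$ of $\tau_2$. Both bijections preserve values up to a constant. For any cut $c'$,
$$\operatorname{val}(c'\vee c)-\operatorname{val}(c')=\operatorname{val}(c)-\operatorname{val}(c'\wedge c).$$
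This gives two rules.

- **(G1)** If $\tau_1$ is left, the optimal cuts of $\tau_1\circ\tau_2$ are exactly those that correspond to optimal cuts of $\tau_2$.
- **(G2)** The cut $c$ is the least optimal cut if and only if $\tau_1$ is left and $(S,Y)$ is optimal for $\tau_2$.

*Proper products.* Let $\tau=(S,V,S',U)$ be any diagram. The product $L[\tau]L^\top$ is a sum over pairs of left diagrams $\sigma,\sigma'$ with right boundaries $S,S'$. Denote their spaces by $V_\sigma,V_{\sigma'}$, and put
$$J=V_\sigma\cap(V+V_{\sigma'}),\qquad J'=V_{\sigma'}\cap(V+V_\sigma).$$
Call the pair *proper* if $J=S$ and $J'=S'$. Let $\mathcal P(\tau)$ be the part of $L[\tau]L^\top$ that comes from proper pairs.

Split a simple diagram at its least optimal cut, and then split the second piece at its greatest optimal cut. Edges in either new boundary go to the central piece. By (G1), (G2) and their mirror images, this is a bijection onto the middle diagrams equipped with a proper pair. Thus
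$$\mathcal M=\sum_{\tau\text{ middle}}t^{|\tau|}\mathcal P(\tau).\tag{4}$$

*Improper products.* An *extension* of $\tau$ is a pair of left diagrams $\gamma=(T,Y,S,E)$ and $\gamma'=(T',Y',S',E')$ such that

- $(T,Y)$ is an optimal cut of $(T,\,Y,\,Y\cap(V+Y'),\,E)$;
- $(T',Y')$ is an optimal cut of $(T',\,Y',\,Y'\cap(V+Y),\,E')$.

Its result is the diagram $\gamma\tau\gamma'=(T,\,Y+V+Y',\,T',\,E\uplus U\uplus E')$. Exactly one extension has $|\gamma|+|\gamma'|=0$. We call it trivial, and its result is $\tau$. We claim that
$$L[\tau]L^\top=\sum_{\text{extensions}}t^{|\gamma|+|\gamma'|}\,\mathcal P(\gamma\tau\gamma').\tag{5}$$

Given $\sigma,\sigma'$, replace the right boundary of $\sigma$ by $J$ and take the least optimal cut $(X,Y)$. This is also a cut of $\sigma$, and it splits $\sigma$ as $\sigma_1\circ\gamma$. By (G2), $\sigma_1$ is left, and by (G1) so is $\gamma$. Split $\sigma'=\sigma_1'\circ\gamma'$ at $(X',Y')$ in the same way.

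Since $J\le Y$ and $J'\le Y'$, we have $J=Y\cap(V+Y')$ and $J'=Y'\cap(V+Y)$. By (G2), $(\gamma,\gamma')$ is an extension. Moreover $X\cap(Y+V+V_{\sigma'})=X\cap(Y+J)=T$, and likewise on the other side. So $(\sigma_1,\sigma_1')$ is proper for $\gamma\tau\gamma'$.

Conversely, take an extension and a pair $(\sigma_1,\sigma'_1)$ that is proper for its result. By (G1), $\sigma_1\circ\gamma$ and $\sigma_1'\circ\gamma'$ are left. By properness, their subspaces $J,J'$ equal $Y\cap(V+Y')$ and $Y'\cap(V+Y)$. By (G2), the splitting above recovers the four pieces. This proves (5).

*The series $Q$.* A *tower* is a middle diagram followed by $i\ge0$ successive nontrivial extensions. Its *order* $m$ is the total size of its $2i+1$ pieces, so $i\le m$. Define
$$Q=\sum_{\text{towers}}(-1)^it^m\,[\text{result of the tower}].$$
By (5), the sum $LQL^\top$ telescopes to (4). The towers of order zero are the diagrams $(S,S,S,U)$, which proves item 1.

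For item 2, let $u\in\mathcal B$ lie in the left boundary of the result. Move inward to the first piece whose inner boundary does not contain $u$, or to the middle piece if there is none. Toggle the edge $u$ in that piece. Since $u$ lies in the left boundary of the piece, none of its cuts changes. The conditions on the other pieces see this piece only through its subspaces. So the towers cancel in pairs. Columns are treated in the same way.

For item 3, we show that (3) survives an extension, with $m$ increased by $|\gamma|+|\gamma'|$. The bound on the size is clear. Next, $Y=T+\langle E\rangle$ and $V=S+\langle U\rangle$, while optimality of $(T',Y')$ gives $Y'=J'+\langle E'\rangle$ with $J'\le Y+V$. Hence $T$ and the edges span $Y+V+Y'$. The same holds for $T'$.

Now let $(P,P')$ be a cut of $\gamma\tau\gamma'$. Consider the three pairs
$$\big(Y\cap P,\ Y\cap(P'+Y'+V)\big),\quad\big(V\cap(P+Y),\ V\cap(P'+Y')\big),\quad\big(Y'\cap P',\ Y'\cap(P+Y+V)\big).$$
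A single edge of one piece either stays single or lies in the space of another piece. Therefore these pairs are cuts of $(T,Y,J,E)$, of $\tau$ and of $(T',Y',J',E')$, respectively. Their values add up to the value of $(P,P')$, as one sees from the chain $P\le P+Y\le P+Y+V\le Y+V+Y'$ and its mirror image. Thus
$$\operatorname{cut}(\gamma\tau\gamma')\le\dim(Y/T)+\operatorname{cut}(\tau)+\dim(Y'/T')\le\operatorname{cut}(\tau)+\tfrac12(|\gamma|+|\gamma'|).$$

It remains to count the towers of order $m$ with given final $A,V,B,\bar U$. Read from left to right, their boundaries and spaces lie on a walk of $m$ unit steps in the subspace lattice of $V$. This gives $2^{O(m(1+\dim V))}$ choices. The edges can be distributed among the pieces in at most $2^{(2m+1)|\bar U|}$ ways. ∎

### Proof of proposition 4

Implied constants depend only on $\alpha$. We take $c'$ so small that each factor $2^{O(sM)}$ below is at most $\Delta^{0.01}$, and each dimension $O(M)$ is at most $k/s$.

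*Localization.* Let $\mathcal H_C$ consist of the entries with $A\cap B=C$. In each of its diagrams $\dim(V/C)\le m$. So each row and each column takes part in $2^{O(Mm)}$ of these blocks, and
$$\|\mathcal H\|\le2^{O(Mm)}\max_C\|\mathcal H_C\|.$$

Assume $\mathcal E$. Among the subspaces $W\ge C$ of dimension at most $3M$, choose one that maximizes $|\mathcal B\cap W|-2s\dim W$. Comparison with $C$ gives $\dim W\le2M$, so $|\mathcal B\cap W|\le2sM$. Comparison with $W+V$ gives $|(\mathcal B\cap V)\setminus W|\le2sm$ for each diagram of $\mathcal H_C$.

Call a diagram *light* if $|\bar U\cap W|\le6sM$ and $|\bar U\setminus W|\le6sm$. Any other diagram has more than $4sm$ distinct edges outside $\mathcal B$. By (H1) and the event $\mathcal E$, these other diagrams contribute, for fixed $A,V,B$, at most
$$2^{O(Mm)}N^{-2m}\prod_{0\ne u\in V}\big(1+2^{O(m)}|\theta_u|^{1/2}\big)\le2^{O(sMm)}N^{-2m}.$$
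Each row or column involves at most $N^m2^{O(Mm)}$ triples $A,V,B$. So this part of $\mathcal H_C$ has norm at most $2^{O(sMm)}$.

Group the light diagrams by the multiset $U_0$ of their edges in $W$. Their sum becomes $\sum_{U_0}\theta_{U_0}\mathcal G_{C,W,U_0}$, where the monomials of $\mathcal G_{C,W,U_0}$ involve only edges outside $W$. On $\mathcal E$ we have $\sum_{U_0}|\theta_{U_0}|\le2^{O(sMm)}$. There are at most $N^{4M}$ possible triples $C,W,U_0$. It therefore suffices to prove, for each fixed triple, that
$$\Pr\big[\mathcal I\text{ and }\|\mathcal G\|>\Delta^{0.28m}\big]\le N^{-9M}.\tag{6}$$

*The trace.* Let $q=\lceil200M/(\alpha m)\rceil$, so that $qm=O(M)$. Expand $\operatorname{tr}(\mathcal G\mathcal G^\top)^q$ over closed chains of diagrams $\tau_i=(A_{i-1},V_i,A_i,U_i)$, where $1\le i\le2q$ and $A_{2q}=A_0$. For one chain, let $U^*$ be the multiset of all its edges outside $W$. Put
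$$W_0=W+A_0,\qquad F=\langle(U^*)^{(1)}\rangle,\qquad z=\dim\Big(\big(W_0+\sum_iV_i\big)/W_0\Big).$$
By (3), $\operatorname{rk}U^*\ge z$.

A single edge of $\tau_i$ lies in $W$, in $F$ or in another $V_j$. Hence
$$\Big(V_i\cap\big(W_0+F+\sum_{j<i}V_j\big),\ \ V_i\cap\big(W_0+F+\sum_{j>i}V_j\big)\Big)$$
is a cut of $\tau_i$. Summed over $i$, the codimensions on each side telescope to at least $z-\dim F$. Each cut has value at most $m/2$, so $z-\dim F\le qm/2$. By (H2),
$$|\mathbb E[\mathbf 1_{\mathcal I}\theta_{U^*}]|\le3^{12sqm}\pi^z\Delta^{-\dim F}\le3^{12sqm}N^{-z}\Delta^{qm/2}.$$

Now count the chains with a given $z$. There are at most $N^M$ choices of $A_0$. Each $V_i$ is obtained from $A_{i-1}$ by adjoining $m$ vectors, possibly redundant. Exactly $z$ of these vectors leave the span of $W_0$ and their predecessors, and each of those has at most $N$ choices. Each of the others has $2^{O(M)}$ choices. The boundary $A_i$, the edges outside $W$ and the coefficient contribute $2^{O(sMm)}$ per diagram. Altogether,
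$$\mathbb E\big[\mathbf 1_{\mathcal I}\|\mathcal G\|^{2q}\big]\le N^M2^{O(sMqm)}\Delta^{qm/2}\le N^M\Delta^{0.51qm}.$$
Since $\Delta^{0.05qm}\ge N^{10M}$, Markov's inequality gives (6). ∎

### Proof of proposition 5

Let $n(W)$ be the number of nonzero cosets of $W$ that meet $U$. Choose $W\ge W_1$ to minimize
$$n(W)+|U\setminus W|+\Lambda\dim W.$$
Intersecting with $W_1+\langle U\rangle$ leaves the first two terms unchanged, so $W\le W_1+\langle U\rangle$. Comparison with $W_1$ gives the dimension bound. Comparison with $W+\langle u\rangle$ shows that each nonzero coset contains at most $\Lambda$ elements of $U$, which bounds the number of pairs.

Let $R\subseteq U$ be a set of representatives of these cosets. A subspace $W''\ge W$ *hits* $u\in R$ if it contains $u$, or contains $u+v$ for some other $v\in R$. By minimality, the number of elements hit is at most
$$2\big(n(W)-n(W'')\big)\le2\Lambda\dim(W''/W).\tag{7}$$

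The factors from the coset of $u\in R$ multiply to $a_u(1+\lambda_u\chi_u)$, where $a_u$ is the sum of the terms of even degree. Both $a_u$ and $\lambda_u$ depend only on $(\chi_w)_{w\in W}$, and $|\lambda_u|\le\lambda:=2\Lambda\rho$. Also, $\ln|a_u|$ equals the sum of $\operatorname{Re}(z_vz_{v'})\chi_{v+v'}$ over the pairs in the coset, up to $O(\Lambda^4\rho^4)$. The conditional expectation of $\prod(1+\lambda_u\chi_u)$ has modulus at most $\mathcal Z(R)$, where
$$\mathcal Z(A)=\sum_{S\subseteq A,\ \sum S\in W'}\lambda^{|S|}=\mathbb E_{x\perp W'}\prod_{u\in A}(1+\lambda\chi_u(x)).$$

We bound $\mathcal Z$ through the random-cluster expansion [12]. A related comparison with random erasures appears in [24]. For $p=2\lambda/(1+\lambda)$ we have
$$1+\lambda\chi_v=(1+\lambda)\big(1-p+p\mathbf 1[\chi_v=1]\big).$$
Fix $u\in A$, let $S$ be a $p$-random subset of $A\setminus\{u\}$, and put $g(p)=\Pr[u\in W'+\langle S\rangle]$. Then
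$$\mathcal Z(A)=(1+\lambda)^{|A|-1}\,\mathbb E_S\Big[2^{-\dim((W'+\langle S\rangle)/W')}\big(1+\lambda\mathbf 1[u\in W'+\langle S\rangle]\big)\Big].$$
The first factor in the expectation decreases with $S$, and the second increases. Harris's inequality gives
$$\mathcal Z(A)\le(1+\lambda g(p))\,\mathcal Z(A\setminus\{u\}).\tag{8}$$

Let $j=\dim(W'/W)$ and $p_0=1/(28\Lambda)$, so that $p\le p_0$. Suppose that $A$ is nonempty and $|A|\ge28\Lambda j$. By (7), $W'$ together with a $p_0$-random subset of $A$ hits at most $2\Lambda(j+p_0|A|)\le|A|/7$ elements on average. Choose $u\in A$ that is hit with probability at most $1/7$.

For every $r\le p_0$ we then have $g(r)\le1/7$. Moreover, each $v$ is pivotal for the event $u\in W'+\langle S\rangle$ with probability $\iota_v\le1/7$, because pivotality implies that $u$ is hit.

Let $w_i$ be the degree-$i$ weight in the $r$-biased Fourier expansion of the indicator of this event. The Margulis–Russo formula and Parseval's identity [21, Ch. 8] give
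$$g'=\sum_v\iota_v,\qquad\sum_{i\ge1}w_i=g(1-g),\qquad\sum_iiw_i=r(1-r)g',\qquad w_1=r(1-r)\sum_v\iota_v^2.$$
Therefore
$$\tfrac{12}7g\le2g(1-g)\le\sum_iiw_i+w_1\le\tfrac87rg'.$$
So $rg'\ge\frac32g$ on $(0,p_0]$, and $g(p)\le(p/p_0)^{3/2}\le(112\Lambda^2\rho)^{3/2}$.

Starting from $A=R$, remove such elements one at a time, using (8). Each of the at most $28\Lambda j$ elements that remain costs a factor of at most $1+\lambda$. Hence $\ln\mathcal Z(R)=O(\Lambda^2\rho j+\Lambda^4\rho^{5/2}|U|)$. ∎

### Proof of proposition 6

We may assume $U\neq\emptyset$, so $\rho\le\xi$. Apply proposition 5 with $W_1=V_0$, $\Lambda=40s$, $W'=W$ and $z_u=\rho\operatorname{sign}\mu[u]$. Sparsity gives $|U\cap W|\le|U|/20$.

Let $V=V_0+\langle U\rangle$ and $F=\prod_{u\in U\setminus W}(1+z_u\chi_u)$. The variational formula for relative entropy gives
$$\mathcal D_\mu(V|V_0)\ge\mathcal D_\mu(V|W)\ge\mathbb E_\mu\ln F-\mathbb E_\mu\ln\mathbb E_WF.$$
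The first term is at least $0.95|U|(\rho^2/2-O(\rho^3))$. Since $\mu$ is $\xi$-biased, the second is at most $O(\Lambda\xi+\Lambda^4\xi^{1/2})\rho^2|U|$. The claim follows when $c$ is small. ∎

### Proof of proposition 7

Let $V=\langle U\rangle$ and $\nu=|U|-\dim V$. By the matroid partition theorem [11], a $2$-sparse set is a disjoint union of two independent sets $B_1,B_2$. We may assume that $B_1$ is a basis of $V$. Complete $B_2$ to a basis by a set $B_0\subseteq B_1$, and let $V_0=\langle B_0\rangle$. Then $U'=U\setminus B_0$ consists of two bases of $V/V_0$, each of size $\nu$. In particular, it is $2$-sparse over $V_0$.

We have $\mathcal D_\mu(V_0|0)\ge\sum_{u\in B_0}\kappa(\mu[u])$ and $\kappa+\bar\kappa\ge\kappa(\varepsilon)$. So if the proposition fails, there is a sequence of instances with $\nu\ge1$ and
$$\mathcal D_\mu(V|V_0)+\sum_{u\in U'}\bar\kappa(\mu[u])-\nu\kappa(\varepsilon)\le o(\nu).\tag{9}$$

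List either basis as $u_1,\dots,u_\nu$. Let $a_i$ be the conditional mean of $\chi_{u_i}$ given the characters of $V_0+\langle u_1,\dots,u_{i-1}\rangle$. By the chain rule, $\mathcal D_\mu(V|V_0)=\sum_i\mathbb E\kappa(a_i)$. The left side of (9) is then a sum of nonnegative terms of three kinds:

- $\mathbb E\kappa(a_i)-\kappa(\mathbb Ea_i)$, which is at least $\frac12\operatorname{Var}a_i$;
- $\max(0,\kappa(\mu[u_i])-\kappa(\varepsilon))$;
- $\bar\kappa(\mu[u])$, for $u$ in the other basis.

Using both bases, we find that $|\mu[u]|=\varepsilon+o(1)$ for all but $o(\nu)$ of the $u\in U'$. Also $|a_i|\to\varepsilon$ in probability, for a uniformly chosen $i$.

Fix a large $m$, and let $\mu^*$ be the law of the sum of $m$ independent samples from $\mu$. Then $\mu^*[u]=\mu[u]^m$, so $\mu^*$ is $\xi^m$-biased. Conditioning on the earlier characters of each summand can only reduce entropy. Hence, with independent copies of $a_i$,
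$$\mathcal D_{\mu^*}(V|V_0)\le\sum_i\mathbb E\kappa\big(a_i^{(1)}\cdots a_i^{(m)}\big)=(\kappa(\varepsilon^m)+o(1))\nu\le0.6\,\varepsilon^{2m}\nu.$$
On the other hand, proposition 6 with $\rho=0.9\varepsilon^m$ applies to $(2-o(1))\nu$ elements of $U'$. It gives $\mathcal D_{\mu^*}(V|V_0)\ge0.7\,\varepsilon^{2m}\nu$, a contradiction. ∎

### Proof of proposition 8

We regard symmetric functions as functions of $\tau=\beta(x)/\varepsilon$. Let $m$ be the least even integer with $m\ge\varepsilon^{1.95}n$. Let $\psi$ be the convolution of $\mathbf 1_{[-3/4,3/4]}$ with the probability density proportional to $(\sin(12\tau)/(12\tau))^m$. For $a\ge1/4$, this density has mass $O(\sqrt m)(12a)^{1-m}\le e^{-m}(4a)^{1-m}$ outside $[-a,a]$. Thus $0\le\psi\le1$, and
$$\psi\ge1-e^{-m}\quad(|\tau|\le\tfrac12),\qquad\psi\le e^{-m}|\tau|^{1-m}\quad(|\tau|\ge1).$$
On the cube it follows that $\|1-\psi\|_2\le\|1-\psi^2\|_4\le e^{-\varepsilon^2n/33}$.

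Let $\Pi$ be the orthogonal projection onto polynomials in $\tau$ of degree less than $D$. Such polynomials satisfy $\|P\|_4\le3^{D/2}\|P\|_2$ [21, Ch. 9]. So the map $P\mapsto\Pi((1-\psi^2)P)$ has norm at most $1/2$, and the equation
$$P-\Pi\big((1-\psi^2)P\big)=\Pi(1-\psi)$$
has a solution with $\|P\|_2\le2e^{-\varepsilon^2n/33}$. Put $h=\psi+\psi^2P$. Then $\Pi h=1$.

For $|\beta(x)|\le\varepsilon$, Cauchy's estimate at radius $\sqrt{j/n}$ gives $K_j(x)^2/\binom nj\le e^{j+2\varepsilon\sqrt{jn}}$. By Cauchy–Schwarz, $|P|\le e^{-\varepsilon^2n/50}$ at these words. Interpolate $P$ at $D$ equally spaced attainable values of $\tau$ in $[-1,1]$, with spacing at least $1/D$. Lagrange's formula gives, for all real $\tau$,
$$|P(\tau)|\le e^{-\varepsilon^2n/50}\big(2e(1+|\tau|)\big)^D.$$
Hence $|\psi P|\le e^{-\varepsilon^2n/55}$ on $\mathbb R$. This proves the stated range of $h$ and items 1 and 2.

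As a function on $\mathbb R$, $h$ has $L^1$ norm at most $3$, and its Fourier transform is supported in $[-24m,24m]$. So $h(\tau)=\int_{-24m}^{24m}\phi(\omega)e^{i\omega\tau}d\omega$ with $|\phi|\le1$. On the cube,
$$e^{i\omega\tau}=\prod_r\Big(\cos\frac\omega{\varepsilon n}+i(-1)^{x_r}\sin\frac\omega{\varepsilon n}\Big).$$
Therefore $|b_j|\le48m(25\varepsilon^{0.95})^j\le(26\varepsilon^{0.95})^j$ for $j\ge D$. ∎

### Proof of proposition 9

(H1) holds because $N^{1/s}\le e^{D/50}$. The last assertion fails with probability at most $2Ne^{-\varepsilon^{1.95}n}=o(1)$. Put $b=h-1$, so that $|b|\le1$ and $\mathbb E[\theta_u\mid G]=b(u^\top G)$.

Let $U$ be $s$-sparse. Fix a sign for each $\beta_u$, and apply fact 1 and proposition 6 with $\rho=\varepsilon/2$. Summing over the signs gives
$$\Pr\big[\mathcal I\text{ and }|\beta_u|\ge\varepsilon/2\text{ for all }u\in U\big]\le\big(2e^{-\varepsilon^2n/10}\big)^{|U|}.$$
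Since $|b|\le\pi+\mathbf 1[|\beta|\ge\varepsilon/2]$, it follows that
$$\mathbb E\Big[\mathbf 1_{\mathcal I}\prod_{u\in U}\big(\pi+|b(u^\top G)|\big)\Big]\le\big(2\pi+2e^{-\varepsilon^2n/10}\big)^{|U|}\le\pi^{|U|/2}.\tag{10}$$

*(H3).* The event $\mathcal I$ fails with probability at most $2Ne^{-\xi^2n/2}=o(1)$. If the sparsity condition fails, fact 2 yields an $s$-sparse subset of $\mathcal B$ of some rank $1\le r\le k/s$ and of size $sr$. There are at most $N^r2^{sr^2}\le N^{2r}$ candidates. We have $\Pr[u\in\mathcal B\mid G]\le\pi+|b(u^\top G)|$. So by (10), each candidate occurs together with $\mathcal I$ with probability at most $\pi^{sr/2}\le N^{-3r}$. This proves (H3).

*(H2).* We first show that every set $U$ of rank $r\ge1$ satisfies
$$|\mathbb E[\mathbf 1_{\mathcal I}\theta_U]|=\Big|\mathbb E\Big[\mathbf 1_{\mathcal I}\prod_{u\in U}b(u^\top G)\Big]\Big|\le\varepsilon^{Dr/50}\le N^{-r}.\tag{11}$$
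Take $U'$ and $W_1$ from fact 2. If $|U'|\ge sr/10$, then (10) for $U'$ gives (11).

Otherwise, apply proposition 5 to $U'$ and $W_1$, with $\Lambda=10s$ and $\rho=\varepsilon^{0.9}$. Then $\dim W\le r/4$, so $U\setminus W=U'\setminus W$ has at least $3r/4$ elements.

By Cauchy's formula, $b(x)$ is the integral of $\prod_i(1+z(-1)^{x_i})$ against a complex measure on the circle $|z|=\rho$. The total variation of this measure is at most
$$\sum_{j\ge D}|b_j|\rho^{-j}\le\varepsilon^{D/25}.$$

Expand $\mathbf 1_{\mathcal I}$ by fact 3. For a set $Z$ of size $j$, condition on the words of $W'=W+\langle Z\rangle$. Bound the factors with $u\in W$ by $1$, and use the integral for the others. The columns of $G$ remain independent, so proposition 5 applies to each column.

Summed over the columns, each pair term becomes $n\operatorname{Re}(z_uz_v)\beta_{u+v}$. Where $I_Z\ne0$, this is at most $n\rho^2\xi$. So the contribution of $Z$ has modulus at most
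$$\big(2e^{-\xi^2n/2}e^{O(\Lambda^2\rho n)}\big)^j\ \varepsilon^{3Dr/100}\ \exp\Big(O\big(n|U'|(\Lambda\rho^2\xi+\Lambda^4\rho^{5/2})\big)\Big).$$
Both $\rho^2\xi$ and $\rho^{5/2}$ are at most $\varepsilon^{2.1}$, so the last factor is at most $e^{Dr}$. There are at most $N^j$ sets $Z$ of size $j$, and $\xi^2n$ dominates both $\ln N$ and $\Lambda^2\rho n$. The sum over $Z$ is therefore at most $2\varepsilon^{3Dr/100}e^{Dr}$, which proves (11).

Finally, let $U$ be a multiset. Since $\theta_u$ takes only two values, $\theta_u^i=a_i+a_i'\theta_u$, where $|a_i|\le2\pi$, $|a_i'|\le1$ and $a_1=0$. By (11),
$$|\mathbb E[\mathbf 1_{\mathcal I}\theta_U]|\le\sum_{U^{(1)}\subseteq T\subseteq\bar U}(2\pi)^{|\bar U\setminus T|}(\pi/\Delta)^{\operatorname{rk}T}\le3^{|\bar U|}\pi^{\operatorname{rk}U}\Delta^{-\operatorname{rk}U^{(1)}}.\qquad∎$$

### Proof of proposition 10

We use two bounds for a real polynomial $P$ of degree at most $D$.

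- If $D\le m$ and $|P|\le1$ on $\{0,\dots,m\}$, then $|P|\le Ce^{CD^2/m}$ on $[0,m]$, where $C$ is absolute [5].
- If $|P|\le1$ on $[-1,1]$, then $|P(-1-y)|\le e^{D\sqrt{2y}}$ for $y\ge0$, by Chebyshev's extremal property.

Let $D=\lceil\gamma n\rceil$ and $q_w=2^{-n}\binom nw$. For an integer $0\le w=\delta n-y<\delta n$, convexity of $\kappa$ gives $q_w\le e^{-n\kappa(\varepsilon)-\Omega(y)}$. Take as nodes the integers in $[(\delta+\gamma)n,n/2)$ that have the same parity as $w$.

By the two bounds and duality, there is a signed measure $\lambda_w$ on the nodes that reproduces $P(w)$ for every $P$ of degree at most $D$. Its total variation is at most $\exp O(\gamma^{3/2}n+\gamma\sqrt{ny})$. Since $O(\gamma\sqrt{ny})-\Omega(y)\le O(\gamma^2n)$, the measure
$$\lambda=\sum_{w<\delta n}q_w(\lambda_w-\mathbf 1_{\{w\}})$$
has total variation at most $e^{-n\kappa(\varepsilon)+O(\gamma^{3/2}n)}$.

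Put $b_0(x)=\lambda(|x|)/q_{|x|}$ and $b(x)=b_0(x)+b_0(\bar x)$, where $\bar x$ is the complement of $x$. The two summands have disjoint supports. Items 1 and 2 follow because $q_{|x|}\ge e^{-n\kappa(\beta(x))}/(n+1)$, and $\bar\kappa=\Omega(\gamma)$ on the nodes.

For $|y|=j$ we have $\widehat b_0(y)=\sum_w\lambda(w)K_j(w)/\binom nj$. This vanishes for $j\le D$. It also vanishes for $j\ge n-D$, since $K_{n-j}(w)=(-1)^wK_j(w)$.

For the other $j$, let $p=j/n$ and $w\le n/2$. The number $(1-p)^{n-j}p^jK_j(w)$ is the coefficient of $z^j$ in $(1-p+pz)^{n-2w}((1-p)^2-p^2z^2)^w$. Hence
$$|K_j(w)|\Big/\binom nj\le(n+1)\big(1-2p(1-p)\big)^w\le(n+1)e^{-\gamma w}.$$
This handles the weights $w\ge\delta n/2$. The smaller weights have total mass at most $e^{-n\kappa(\varepsilon)-\Omega(n)}$. Item 3 follows. ∎

### Proof of proposition 11

Take $c_0$ from proposition 7, and put $a=(\kappa(\xi)-\kappa(\varepsilon))/4$. Let $\pi=e^{-n\kappa(\varepsilon)+C\gamma^{3/2}n}$, with $C=C(\delta)$ large. By proposition 10 there is $g=\Theta(\gamma)$, with $g<1$, such that
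$$\mathbb E|b|\le\pi,\qquad\|\widehat b\|_\infty\le\pi e^{-gn},\qquad\pi e^{-gn}\ge2^{-n}.$$
Put $g'=g\min(a/2,c_0/3)$. Let $N$ be the largest power of $2$ with $\Delta=\pi N\le e^{g'n}$. Choose the constant $s\ge2$ so large that (H1) holds and $2^{k/s}\le e^{n\min(a,c_0/4)}$.

Let $U'$ be $2$-sparse, of rank $r$ and size $r+\nu\le2r$. Sum over the at most $(n+1)^{2r}$ values of $(\beta_u)_{u\in U'}$. Fact 1, proposition 7 and item 2 of proposition 10 give
$$\mathbb E\Big[\mathbf 1_{\mathcal I}\prod_{u\in U'}|\theta_u|\Big]\le\pi^re^{-c_0n\nu}.\tag{12}$$

*(H3).* Let $\eta=2e^{-n\kappa(\xi)}$. The event $\mathcal I$ fails with probability at most $N\eta=o(1)$. If the sparsity condition fails, fact 2 yields a $2$-sparse subset of $\mathcal B$ of some rank $1\le r\le k/s$ and of size $2r$. By (12), this happens together with $\mathcal I$ with probability at most
$$\sum_{1\le r\le k/s}\big(\Delta\,4^{r}e^{-c_0n}\big)^r=o(1).$$

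*(H2).* Let $U$ be a multiset of rank $1\le r\le k/s$, and put $r_1=\operatorname{rk}U^{(1)}$. Apply fact 2 to $\bar U$ with sparsity $2$, and let $\nu=|U'|-r$. Then $\dim W_1\le\nu$. If $\nu\ge gr_1/3$, then (12) already gives (H2). So assume $\nu<gr_1/3$.

Expand $\mathbf 1_{\mathcal I}$ by fact 3, with $W=0$. Consider a set $Z$ of size $j$ with $\dim(\langle Z\rangle\cap\langle U\rangle)=i$. We bound its contribution in two ways.

First, $U$ has $r-i$ elements that are independent modulo $\langle Z\rangle$. Hence $|\mathbb E[I_Z\theta_U]|\le\eta^j\pi^{r-i}$.

Second, condition on the words of $W'=W_1+\langle Z\rangle$. Choose from $\bar U$ a basis modulo $W'$, taking single elements first. It has at least $r-\nu-i$ elements, of which at least $r_1-\nu-i$ are single. At most $2\nu+i$ other elements of $\bar U$ lie outside $W'$.

Expand the factors of these other elements in Fourier series. Each factor is a power of $b$, so its coefficients have $\ell_1$ norm at most $2^{n/2}$. In each resulting term, the expectation factors over the basis. Every basis element contributes at most $\pi$, and every single one contributes at most $\pi e^{-gn}$. Therefore
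$$|\mathbb E[I_Z\theta_U]|\le\eta^j\pi^re^{-gnr_1}4^{n(\nu+i)}.$$

Since $0<a<1$, the two bounds together give
$$|\mathbb E[I_Z\theta_U]|\le\eta^j\pi^{r-i}\big(e^{-gnr_1}4^{n(\nu+i)}\big)^a.$$

To specify $Z$, choose $j-i$ of its elements freely, and the other $i$ in the span of these and $U$. As $i\le r$, there are at most $(N2^r)^{j-i}2^{ri}$ choices. By our choice of parameters, both $N2^r\eta$ and $2^r\eta\,4^{an}/\pi$ tend to zero. Summing over $i$ and $j$,
$$|\mathbb E[\mathbf 1_{\mathcal I}\theta_U]|\le2\pi^r\big(e^{-gnr_1}4^{n\nu}\big)^a\le2\pi^re^{-agnr_1/2}\le2\pi^r\Delta^{-r_1}.\qquad∎$$
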